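# From Golden Paths to Search: Learning to Prune Without Seeing the Teacher's Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reasoning data records successful solutions and omits the search that found them. We show that in a general model of tree search the omitted part is not needed. Suppose that a teacher searches with a known step generator, a known search order, and an unknown prefix-closed pruning rule from an efficiently PAC learnable class. Given sample problems, the teacher's golden paths and a validator of complete solutions, our algorithm matches the teacher's success probability up to $\epsilon$ in polynomial time. It needs no step-level labels, online learner or noise tolerance. The teacher may use hidden randomness and explore dead ends, and problems may have exponentially many solutions. If the teacher visits $W$ vertices on average and the PAC learner needs $m$ examples, the learned search visits $O(mW/\epsilon)$ vertices.

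Assuming the hardness of learning parity with noise (LPN) over large fields, we also show that the two conditions proposed for the Diligent Learner, a weak generator and a learnable backtracker, are not sufficient. This holds even for golden paths produced by a perfect diligent search. If LPN is hard at every noise rate $d^{-c}$ with $c<1$, the linear dependence on $m$ is essentially optimal.

## 1 Introduction

Hard problems are solved by trial and error, but their solutions are written down without the errors. Shalev-Shwartz and Shashua (2025) call such a written solution a *golden path*. They ask when a learner that has only golden paths and a validator can efficiently acquire the ability to search.

Consider a teacher who colors graphs one vertex at a time. She tries colors in a random order, abandons partial colorings that look hopeless, and publishes the first complete coloring she finds. A student reads that the fifth vertex is red, and wants to know whether blue was a mistake. The teacher may have rejected blue at once, or abandoned it after a long exploration, or never tried it. The student can try blue himself, but if he fails, the cause may be one of his own later choices. Good labels require a good search, and a good search requires good labels.

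Existing theory avoids this circle in several ways. It assumes that the next step is a learnable deterministic function of the past (Malach, 2023; Joshi et al., 2025a), or that an expert marks the learner's errors (Balcan et al., 2026), or it bounds only the number of examples (Joshi et al., 2025b). The Diligent Learner of Shalev-Shwartz and Shashua confronts the circle. Their main theorem asserts that two abilities suffice: learning to propose a correct step with constant probability, and learning *where* a failed chain first went wrong.

The first contribution of this paper is a polynomial-time reduction from learning to search to ordinary realizable PAC learning (Theorem 1). The concept that must be learnable is *whether* a partial solution should have been abandoned by now. The learner is never given a negative example of this concept. It needs the generator and search order of some efficient teacher, and golden paths that cover that teacher's output. As a special case, over a small alphabet the golden paths may come from any source, provided that some learnable pruning rule keeps them and leaves only polynomially many partial solutions (Corollary 1).

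The second contribution concerns the Diligent Learner's two conditions. Under LPN over large fields, they do not imply efficient learnability by any algorithm (Theorem 2). The conclusion does hold under three modified conditions: a generator that is weakly correct at every correct prefix is given, correctness of prefixes is learnable from yes/no labels, and the golden paths cover those of a diligent search (Corollary 2). Under cryptographic assumptions, the coverage condition cannot be dropped, and the student must sometimes search more than the teacher did (Propositions 1 and 2).

## 2 A Model of Learning from Golden Paths

Problems and reasoning steps are strings of at most $n$ bits. A *chain* is a sequence of $T$ steps. A *node* is a pair $(x,p)$ of a problem and a sequence of at most $T$ steps, and its *depth* is $|p|$.

Problems are drawn from a distribution $D$. A deterministic *validator* accepts or rejects complete chains, and the learner may call it on any problem it has drawn. A node is *correct* if it can be extended to an accepted chain. For an incorrect node, $\beta$ denotes the length of its longest correct prefix.

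**Search trees.** A *generator* is a randomized oracle that, given a node of depth less than $T$, proposes a list of at most $B$ next steps. It may return $B$ samples from a language model, or simply list an alphabet. Calling it recursively, with independent randomness, attaches a random tree to each problem. Every *vertex* of this tree carries a node, and we apply properties of nodes to the vertices that carry them. A *valid leaf* is a vertex of depth $T$ whose chain the validator accepts.

We fix a total order on the vertices in which parents precede their children. Two vertices must be efficiently comparable given the paths leading to them. Examples are depth-first order, breadth-first order, and best-first order by the generator's likelihood.

Let $h$ be a test that accepts or rejects nodes. A vertex is *reachable* if $h$ accepts every non-root vertex on the path to it, itself included. The procedure $\mathrm{Search}(h)$ enters the reachable vertices in increasing order, and stops at the first valid leaf. It is implemented by keeping a frontier. Each entered vertex costs one call to the generator or the validator, and at most $B$ evaluations of $h$.

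**Teachers.** A *pruning rule* is a set $S$ of nodes that contains all nodes of depth $0$ and is closed under taking prefixes. It need not be accurate: it may keep incorrect nodes and discard correct ones.

**Definition 1 (Teacher).** An *instance* $\omega$ consists of a problem $x\sim D$, its random tree, and private random coins. A *teacher* with pruning rule $S$ either reports a valid leaf $\ell(\omega)$ that lies in $S$, or gives up. The *teacher's vertices* are the vertices in $S$ up to and including $\ell(\omega)$ in the search order. If the teacher gives up, they are all the vertices in $S$. Their number is the *cost* $c(\omega)$, and $\sigma$ denotes the probability that the teacher reports a leaf.

The basic example runs $\mathrm{Search}(S)$. The definition also allows a teacher who passes over valid leaves for reasons of her own.

**Definition 2 (Golden paths).** A distribution $P$ on pairs $(x,g)$, with $g$ an accepted chain, *$C$-covers* the teacher if $P$ is supported in $S$ and, for every set $E$,
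$$\Pr_\omega[\text{the teacher reports a pair in }E]\le C\cdot P(E).$$

We always take $C\ge1$. The teacher's own output, conditioned on success, has $C=1$. The learner receives independent samples from $D$ and from $P$. It never sees the teacher's tree or coins.

## 3 What Is Efficiently Learnable from Golden Paths?

In the theory of Malach (2023) and Joshi et al. (2025a), each golden path is a list of labeled examples for the rule to be learned. For a pruning rule, a golden path supplies only positive examples, and only those that led to a solution. We nevertheless assume no more than that the rule *could* be learned from correctly labeled data.

**Definition 3 (PAC learner).** A class $\mathcal S$ of pruning rules is *efficiently PAC learnable with $m$ examples* if some algorithm with running time $\mathrm{poly}(n,T)$ has the following property. For every $S\in\mathcal S$ and every distribution on nodes, given $m$ independent nodes labeled by membership in $S$, it outputs with probability at least $1/2$ a circuit with error at most $1/16$.

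Nothing is promised if even one label is wrong. We enforce the time bound on all inputs, so that every output is a circuit described by $\mathrm{poly}(n,T)$ bits.

**Theorem 1.** *Let $\mathcal S$ be a class of pruning rules that is efficiently PAC learnable with $m$ examples. Suppose that a teacher with a rule in $\mathcal S$ has success probability $\sigma$ and expected cost at most $W$, and that $P$ $C$-covers this teacher.*

*There is an algorithm that, given $W,C,\epsilon,\delta$, the search order, samples from $D$ and $P$, and access to the generator and the validator, runs in time*
$$\mathrm{poly}(n,T,B,W,C,1/\epsilon,\log(1/\delta))$$
*and outputs a circuit $h$ with the following property. With probability at least $1-\delta$ over training, $\mathrm{Search}(h)$ finds a valid leaf of a fresh instance within*
$$N=\lceil 2560\,mW/\epsilon\rceil$$
*entered vertices with probability at least $\sigma-\epsilon$.*

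The running time does not depend on the generator's chance of solving a problem unaided, which may be exponentially small.

The teacher in the theorem only has to exist. Two choices of teacher give the following consequences.

**Corollary 1 (Any source, small pruned tree).** *Let the steps come from an alphabet of size $B$, and let $P$ be any distribution on problems with accepted chains. Suppose that some rule in an efficiently PAC learnable class contains the support of $P$ and has at most $W$ nodes per problem on average. Then one can learn, in time $\mathrm{poly}(n,T,B,W,1/\epsilon,\log(1/\delta))$ and with confidence $1-\delta$, to solve a $1-\epsilon$ fraction of the problems.*

*Proof.* Let $D$ be the marginal of $P$, let the generator list the alphabet, and let the teacher report a sample of $P(\cdot\mid x)$. Then $\sigma=C=1$, and the expected cost is at most $W$. ∎

For the second consequence, call a next-step distribution $\mu$ *$\gamma$-correct* if, at every correct node of depth less than $T$, it leads to a correct node with probability at least $\gamma$. A perfect diligent search samples steps from $\mu$ and returns to depth $\beta$ after each failure. Every step of its output is therefore distributed as $\mu$ conditioned on correctness. We write $P_\mu$ for the resulting distribution on problems and chains.

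**Corollary 2 (Weak generator, any number of solutions).** *Suppose that all problems in the support of $D$ are solvable, and that:*

1. *the learner can sample from a $\gamma$-correct $\mu$;*
2. *the set of correct nodes, with all roots included, belongs to a class that is efficiently PAC learnable with $m$ examples;*
3. *the distribution $P$ of golden paths satisfies $P_\mu\le C\cdot P$.*

*Then one can learn, in time $\mathrm{poly}(n,T,C,1/\gamma,1/\epsilon,\log(1/\delta))$ and with confidence $1-\delta$, a search that enters $O(mT/\epsilon)$ vertices and succeeds with probability at least $1-\epsilon$.*

**Remark 1.** Condition 2 allows errors to be recognized in hindsight. It holds if the predicate "the first $i$ steps of the complete chain $w$ are correct" is efficiently PAC learnable from yes/no labels. To classify a prefix, pad it to a complete chain in a fixed way and take $i$ to be its length.

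**Remark 2.** The student can be exponentially faster than the source of the data. If $S$ contains every correct node, then $\mathrm{Search}(S)$ returns the same leaf as a search with no pruning. Golden paths found by blind search therefore suffice to compete with the most efficient such rule in $\mathcal S$.

Theorem 1 and Corollary 2 are proved in Section 5. We first explain why other routes do not give them.

## 4 How Other Routes Fall Short

**Imitation and expert feedback.** Shalev-Shwartz and Shashua (2025) give examples in which fine-tuning on golden paths fails for lack of search. Wei and Kim (2026) prove such a failure in a path-finding model, and show that outcome rewards teach backtracking in that model. Balcan et al. (2026) amplify a weak generator with an online verifier. As in DAgger (Ross et al., 2011), an expert responds to the learner's own attempts, here by locating the first error. Their offline variant requires all correct chains of each training problem. Theorem 1 uses neither kind of supervision.

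**Statistical guarantees.** Joshi et al. (2025b) learn from arbitrary correct demonstrations with a number of examples logarithmic in the size of the reward class. Their method keeps weights over that class, and is not efficient in general. Proposition 1 below shows that arbitrary demonstrations pose a computational obstacle.

**Treating one's own outputs as negative examples.** This idea appears in the work of De, Diakonikolas and Servedio (2015) on learning from satisfying assignments, where it is used with an online learner. Kalavasis, Li and Zampetakis (2026) use an offline learner and intersect its hypotheses. Li and Tewari (2026) give a reduction to online prediction. These works assume an oracle that samples from the current hypothesis or maximizes over it. In our setting, implementing such an oracle is itself a search problem. Our Lemma 1 adapts the contraction step of the first two works. The new ingredient is Lemma 2, which obtains progress without that oracle.

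**Learning where to backtrack.** Theorem 1 of Shalev-Shwartz and Shashua (2025) states that two conditions are sufficient for learnability. The first is that a generator that is $\gamma$-correct on most nodes can be learned efficiently. The second is that $\beta$ is efficiently PAC learnable. We read the conclusion as polynomial-time learning from golden paths and a validator.

Their algorithm labels a step as an error when the current solver cannot complete it. Some of these labels are wrong, so the PAC guarantee does not apply to them. We show that no algorithm can close this gap. The assumption is the one used, for example, by Jain, Lin and Sahai (2021).

**Assumption LPN($c$).** Fix $c\in(0,1)$ and let $\rho=d^{-c}$. There are primes $q=d^{\omega(1)}$ of $\mathrm{poly}(d)$ bits for which the following holds. Let $k\in\mathbb F_q^d$ be uniform. A sample is $(a,\langle k,a\rangle+\xi)$, where $a\in\mathbb F_q^d$ is uniform, and $\xi$ is zero with probability $1-\rho$ and uniform otherwise. Polynomial-size circuits cannot distinguish polynomially many samples from uniform vectors with non-negligible advantage.

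**Theorem 2.** *Assume LPN($c$) for some $c\in(0,1)$. There is a family of validators and problem distributions, indexed by $k\in\mathbb F_q^d$, with binary steps and $n,T\le\mathrm{poly}(d)$, such that:*

1. *every problem is solvable, and the fair coin $\mu$ is $1/2$-correct;*
2. *$\beta$ is learnable online in polynomial time with at most $d$ mistakes, and hence is efficiently PAC learnable;*
3. *every polynomial-time algorithm with samples from $P_\mu$, and validator access on the training and test problems, solves a fresh problem with negligible probability, on average over $k$;*
4. *given the full traces of the same diligent search, including its backtracking targets, one can learn to solve every problem in polynomial time.*

The proof is in Appendix A. Corollary 2 and Theorem 2 concern the same generator and the same kind of data. They differ in which concept is assumed learnable. A learner for $\beta$ must be told the position of the first error, whereas a learner for correctness can use a node that is merely known to be bad.

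**Dropping coverage, or searching as little as the teacher.** Two further features of our results cannot be removed. The proofs are in Appendix B.

**Proposition 1.** *If one-way functions exist, then conditions 1 and 2 of Corollary 2 do not suffice for polynomial-time learning from arbitrary golden paths.*

**Proposition 2.** *Assume LPN($c$), and let $3\le W\le\mathrm{poly}(d)$. There is a family satisfying the hypotheses of Theorem 1 with $m=O(d)$ and $\sigma=C=1$, on which every polynomial-time learned solver needs $\Omega(Wd^{c})$ validator calls at test time to succeed with probability $1/2$, on average over the family.*

Thus, if LPN($c$) holds for every $c<1$, the factor $m$ in Theorem 1 cannot be replaced by a smaller power of $m$.

## 5 The Climbing Learner

Suppose that the current search runs much longer than the teacher's, while keeping the teacher's leaf reachable. Then almost all the vertices it enters are outside $S$, so they can serve as negative examples. Rejecting them may achieve little, however. They may lie deep in a wrong subtree of exponential size, and the PAC learner need only remove the part we sampled. We would like to reject the top of that subtree, but we do not know its depth. At any given depth, the ancestors of our samples may include many members of $S$.

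The algorithm places a marker on each entered vertex, and moves a marker to the parent *only after its vertex has been rejected*. At each depth, one of two things then happens. If almost all markers are outside $S$, the PAC learner can reject most of them again, and they keep climbing. Otherwise many markers have just arrived at the teacher's vertices, so children of the teacher's vertices have just been rejected. There are few such children, and each can be rejected only once.

We first build the tool that rejects markers. It uses samples small enough to be free of wrong labels (Kearns and Li, 1993), together with boosting (Freund and Schapire, 1997).

We rely on the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $M$ experts and losses in $[0,1]$, the total weighted loss over $R$ rounds exceeds the total loss of any expert by at most $\sqrt{(R/2)\ln M}$.

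**Lemma 1 (Filter).** *Let $S\in\mathcal S$, let $G$ be a list of $M$ nodes in $S$, and let $Z$ be a nonempty multiset of nodes. In time $\mathrm{poly}(n,T,M,|Z|,\log(1/\eta))$ one can compute a test that accepts all of $G$ and, with probability at least $1-\eta$, accepts at most $16m\,|Z\cap S|$ elements of $Z$. The test is a conjunction of at most $1+\log_2|Z|$ majority votes, each over $R=\lceil8\ln M\rceil+1$ outputs of the PAC learner.*

*Proof.* Start with the test that accepts everything, and let $Z'$ be the part of $Z$ currently accepted. While $Z'$ is nonempty, try to halve it as follows.

Run exponential weights on $G$ for $R$ rounds. In each round, form the equal mixture of the current weights on $G$, labeled $1$, and the uniform distribution on $Z'$, labeled $0$. Run the PAC learner on $m$ samples from this mixture. Call its output *good* if it accepts at least $3/4$ of the weight on $G$ and at most $1/4$ of $Z'$. This can be checked exactly.

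Repeat until a good output appears, up to
$$\big\lceil3\ln\big(R(1+\log_2|Z|)/\eta\big)\big\rceil$$
times. If none appears, stop and return the current test. Otherwise give loss $1$ to the elements of $G$ that the good output accepts, and loss $0$ to the rest.

Suppose that all $R$ rounds are completed. Then each element of $G$ is accepted at least
$$3R/4-\sqrt{(R/2)\ln M}>R/2$$
times, so the strict majority vote accepts all of $G$. By Markov's inequality it accepts at most half of $Z'$. Add it to the conjunction. This can happen at most $1+\log_2|Z|$ times.

It remains to analyze early stopping. Consider a round in which $|Z'|\ge16m\,|Z'\cap S|$. A sample is mislabeled with probability at most $1/(32m)$, so all $m$ labels are right with probability at least $31/32$. Conditioned on this event, the samples are independent draws from the mixture conditioned on a right label.

With probability at least $1/2$, the output then has error at most $1/16$ on the conditioned mixture. Its error on the original mixture is at most $1/16+1/32<1/8$, so it is good. Each attempt therefore succeeds with probability at least $1/3$.

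By a union bound, with probability at least $1-\eta$ we never stop in such a round. In that case the final $Z'$ is empty or satisfies $|Z'|<16m\,|Z\cap S|$. ∎

### 5.1 The Training Procedure

Let $N$ be as in Theorem 1, and put
$$I=\lceil1280\,mBW/\epsilon\rceil,\qquad \alpha=\frac{\epsilon}{512\,m(T+1)}.$$
The sample size $M$ is chosen in Section 5.2.

Draw $M$ golden paths from $P$. Independently, draw $M$ problems from $D$ and attach a tree to each. The trees are generated lazily and kept for the whole run. Start with the test $h$ that accepts everything, and perform at most $I$ rounds of the following steps.

1. Run $\mathrm{Search}(h)$ on each tree. A search *times out* if it enters $N$ vertices without finding a valid leaf, and it is then stopped. If at most $\epsilon M/4$ searches time out, return $h$.
2. Place one marker on every vertex entered by a search that timed out.
3. For $s=T,T-1,\dots,1$, if there are markers at depth $s$:
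   - Apply Lemma 1 with $\eta=1/(10IT)$. Take $G$ to be the depth-$s$ prefixes of the golden paths, and $Z$ to be the nodes under the markers at depth $s$, with multiplicity.
   - Make $h$ also reject every depth-$s$ node that the new test rejects.
   - Move each marker on a rejected vertex of depth $s$ to its parent. Discard the other markers at depth $s$.
4. Remove the markers that are on the roots.

If no round returns, output the final $h$. Throughout the run, $h$ accepts all prefixes of the sampled golden paths, and a rejected node stays rejected.

For the analysis, add the teacher's coins to the $M$ trees, obtaining independent instances $\omega_1,\dots,\omega_M$. An instance is *safe* for $h$ if the teacher gives up on it, or if the teacher's leaf is reachable under $h$.

Let $\Gamma$ be the set of all children of the teacher's vertices in the $M$ trees. The algorithm does not know $\Gamma$, but this set is fixed for the whole run, and
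$$|\Gamma|\le B\sum_i c(\omega_i).\tag{1}$$

**Lemma 2 (Progress).** *Consider a round that does not return, and in which every call to Lemma 1 meets its guarantee. Suppose that at most $U$ instances are unsafe at its start. Let $\Delta$ be the number of vertices of $\Gamma$ that $h$ accepts at the start of the round and rejects at its end. Then*
$$\Delta>\frac{\epsilon M}{64m}-(T+1)U-\frac1N\sum_i c(\omega_i).$$

*Proof.* More than $\epsilon MN/4$ markers are placed. Let $Y$ be the number of pairs consisting of a marker and a vertex in $S$ that the marker occupies at some time.

By Lemma 1, the number of markers discarded at depth $s\ge1$ is at most $16m$ times the number of such pairs at depth $s$. Every other marker ends on a root, which lies in $S$. Summing over depths gives
$$\epsilon MN/4<16m\,Y.\tag{2}$$

We now bound $Y$ from above. An unsafe instance has at most $N$ markers, and each occupies at most $T+1$ vertices. Unsafe instances therefore contribute at most $(T+1)NU$ pairs.

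Consider a pair on a safe instance $\omega_i$, with vertex $v$. Ancestors of entered vertices are entered, so the search in step 1 entered $v$. If the teacher reports a leaf, that leaf is reachable and valid, so the search enters no vertex that comes after it. Since $v$ is in $S$, it is one of the teacher's vertices. This is also true, by definition, if the teacher gives up.

There are two cases.

- *The marker started on $v$.* Each vertex starts with at most one marker, so there are at most $c(\omega_i)$ such pairs on this instance.
- *The marker arrived from a child $v'$ of $v$.* Then $v'\in\Gamma$. The search entered $v'$, so $h$ accepted it at the start of the round. The marker left it, so $h$ rejects it at the end. Hence $v'$ is counted by $\Delta$, and at most $N$ markers pass through it.

Together these give
$$Y\le(T+1)NU+\sum_i c(\omega_i)+N\Delta.$$
Substituting into (2) proves the lemma. ∎

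### 5.2 Proof of Theorem 1

Let $\mathcal H$ be the family of conjunctions of at most $IT(1+\log_2(MN))$ terms. Each term specifies a depth and a majority vote of $R$ circuits of the size that the PAC learner can output. This family does not depend on the data, and it contains every test formed during the run.

The quantity $\ln|\mathcal H|$ is at most a polynomial in $n,T,B,W,1/\epsilon$, multiplied by $\log^2(2M)$. We can therefore choose $M$, polynomial in these parameters and $C$, such that
$$M\ge C\alpha^{-2}\ln(50|\mathcal H|).$$

Consider the following four events.

- **(a)** Every $h\in\mathcal H$ that accepts all prefixes of the sampled golden paths rejects some prefix of a fresh sample from $P$ with probability at most $\alpha/C$. This event fails with probability at most $|\mathcal H|e^{-M\alpha/C}\le1/50$.
- **(b)** For every $h\in\mathcal H$, the empirical frequency of unsafe instances exceeds their probability by at most $\alpha$, and the probability of a timeout exceeds its empirical frequency by at most $\alpha$. By Hoeffding's inequality, this fails with probability at most $2|\mathcal H|e^{-2M\alpha^2}\le2/50$.
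- **(c)** The total cost satisfies $\sum_i c(\omega_i)\le10MW$. By Markov's inequality, this fails with probability at most $1/10$.
- **(d)** All calls to Lemma 1 meet their guarantee. The lemma applies because $P$ is supported in the prefix-closed set $S$. There are at most $IT$ calls, so this fails with probability at most $1/10$.

All four hold with probability at least $2/3$. Assume that they do.

By (a) and coverage, a fresh instance is unsafe for the current $h$ with probability at most $\alpha$. By (b), at most $2\alpha M$ training instances are unsafe. Lemma 2 then shows that every round that does not return has
$$\Delta>\frac{\epsilon M}{64m}-\frac{\epsilon M}{256m}-\frac{\epsilon M}{256m}=\frac{\epsilon M}{128m}.$$

No vertex of $\Gamma$ is counted in two rounds, and $|\Gamma|\le10BMW$ by (1) and (c). So fewer than $1280\,mBW/\epsilon$ rounds fail to return, and the algorithm returns in step 1.

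By (b), the returned $h$ times out on a fresh instance with probability at most $\epsilon/4+\alpha$. If the teacher succeeds, the instance is safe, and there is no timeout, then $\mathrm{Search}(h)$ finds a valid leaf within its budget. Its success probability is therefore at least
$$\sigma-\alpha-(\epsilon/4+\alpha)\ge\sigma-\epsilon/2.$$

Finally, perform $O(\log(2/\delta))$ independent runs. Estimate the success probability of each output to within $\epsilon/4$, using fresh problems and the validator, and keep the best. With probability at least $1-\delta$, it succeeds with probability at least $\sigma-\epsilon$. Each run makes at most $IM$ searches with budget $N$ and at most $IT$ calls to Lemma 1, so the total time is polynomial. ∎

### 5.3 Proof of Corollary 2

Put $\varphi=\epsilon/(4T)$ and $B=\lceil(2/\gamma)\ln(1/\varphi)\rceil$. Let the generator return $B$ independent samples from $\mu$, and use depth-first order. Let $S$ be the set of correct nodes, and let the teacher run $\mathrm{Search}(S)$.

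Call a correct vertex *barren* if its subtree has no valid leaf. Given its node, a correct vertex is barren with probability at most $\varphi$. At depth $T$ the probability is $0$. At smaller depths it is, by induction, at most
$$(1-\gamma(1-\varphi))^B\le e^{-\gamma B/2}\le\varphi.$$
In particular, $\sigma\ge1-\varphi$.

Whether a vertex is entered does not depend on the randomness below it. Suppose that the teacher enters a vertex with prefix $p$, and let $a$ be the probability that $\mu$ proposes a correct step there. The $j$-th child is entered only if each earlier child is incorrect or barren. For a correct step $v$, the expected number of entered children that take this step is thus at most
$$\sum_{j\ge1}(1-a(1-\varphi))^{j-1}\mu(v\mid x,p)=\frac1{1-\varphi}\cdot\frac{\mu(v\mid x,p)}a.$$

The last factor is the probability of this step under $P_\mu$, and $(1-\varphi)^{-T}\le2$. Hence the expected number of entered vertices carrying a given node is at most twice the probability that a sample of $P_\mu$ passes through that node.

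Summing over nodes bounds the expected cost by $2(T+1)$. At depth $T$, the same bound shows that $P$ $2C$-covers the teacher. Apply Theorem 1 with accuracy $\epsilon/2$. ∎

## 6 Discussion

When a teacher's knowledge is a prefix-closed, efficiently PAC learnable pruning rule, and its generator and search order are available, erasing its failures costs only polynomial factors. When the knowledge is a learnable rule for locating the first error, erasing the failures can make learning intractable under LPN. The distinction matters for the Diligent Learner, which has since been implemented (Beresnev et al., 2026). Our hardness result is a worst-case statement, and does not predict that such implementations fail on natural data.

The analysis suggests a way to assign blame after a long unsuccessful search. One trains a verifier to reject the deepest nodes first, and passes blame to a parent only where this succeeds. The golden paths serve only to protect good prefixes, and they need not solve the problems on which the learner searches.

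Several limitations remain. We assume an exact validator and exact realizability, and we take the generator and search order as given. The learned circuit has polynomial size, but it may be much larger than the teacher's rule. Extending the reduction to a learned search order, or to golden paths that occasionally violate the pruning rule, is left open.

## Appendix A: Learnable Backtracking Is Not Sufficient

We prove Theorem 2. The construction makes almost every departure from a golden path an error, and each error is a linear equation in $k$. A small fraction of departures are correct but lead to a fresh hard subproblem. These make the equations noisy.

### A.1 The Validators

Let $K=\{(a,\langle k,a\rangle):a\in\mathbb F_q^d\}$, a $d$-dimensional subspace of $\mathbb F_q^{d+1}$. An LPN sample is uniform in $K$ with probability $1-\rho$, and uniform in $\mathbb F_q^{d+1}$ otherwise. Set
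$$L=\lceil\log^2d\rceil,\qquad J=\lceil\sqrt{\log d}\rceil,\qquad r=J\lceil\log_2(L+1)\rceil,\qquad T=JL.$$
Note that $2^r=d^{o(1)}$.

Fix a binary $r\times L$ matrix $H$ whose kernel has no nonzero vector of weight at most $J$. For example, take the columns $(\theta,\theta^2,\dots,\theta^J)$ for $L$ distinct nonzero elements $\theta$ of the field of size $2^{r/J}$. Any $J$ of these are independent by the Vandermonde determinant.

A problem has one *block* for each *phase* $j\in\{1,\dots,J\}$ and each *address* in $\mathbb F_2^r$. A block consists of a checksum $y\in\mathbb F_2^r$ and *tags* $t_{i,0},t_{i,1}\in\mathbb F_q^{d+1}$ for $i=1,\dots,L$.

A chain consists of words $w^1,\dots,w^J\in\mathbb F_2^L$. The first word is *read* in the block of phase $1$ and address $0$. Suppose that $w^j$ is read in a block with checksum $y$. If $j=J$ or $Hw^j+y=0$, reading stops. Otherwise $w^{j+1}$ is read in the block of phase $j+1$ and address $Hw^j+y$.

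A bit $v$ read at position $i$ of a block is *fatal* if $t_{i,v}\in K$ and $t_{i,1-v}\notin K$. The validator accepts exactly the chains with no fatal bit.

At most one of the two possible next bits is fatal. So a node is correct exactly when it has no fatal bit. This proves part 1.

### A.2 Learning to Backtrack

The online learner keeps a subspace $K'\subseteq K$, initially $\{0\}$. It *flags* a read bit $v$ if $t_{i,v}\in K'$ and $t_{i,1-v}\notin K'$. It predicts that the first flagged bit is the first fatal bit, and counts a mistake if no bit is flagged. The true value of $\beta$ identifies the first fatal bit. A mistake has one of two forms.

- An earlier bit was flagged. It is not fatal, although its own tag is in $K$. Its opposite tag is therefore in $K\setminus K'$.
- The first fatal bit was not flagged. Its opposite tag is outside $K$, and hence outside $K'$. Its own tag is therefore in $K\setminus K'$.

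In either case, adding the identified tag increases $\dim K'$. There are thus at most $d$ mistakes.

An efficient online learner with mistake bound $d$ gives an efficient PAC learner with $O((d+\log(1/\delta))/\epsilon)$ examples (Littlestone, 1989). This proves part 2.

### A.3 The Distribution

Generate all blocks independently, as follows.

1. Draw a uniform word $z\in\mathbb F_2^L$ and set $y=Hz$.
2. Draw $e\in\{0,1\}^L$ with independent coordinates of mean $\rho_0=2\rho/(1+\rho)$.
3. Draw each $t_{i,z_i}$ uniformly outside $K$.
4. Draw $t_{i,1-z_i}$ uniformly in $K$ if $e_i=0$, and uniformly outside $K$ if $e_i=1$.

The words with no fatal bit in this block are exactly $z+u'$ with $u'\le e$ coordinatewise. Such a word leads to the address $Hu'$.

For each block, also draw $u\le e$ by keeping each nonzero coordinate with probability $1/2$. Consider the chain that uses $z+u$ in each block it reads, and uniform bits after reading stops. It chooses uniformly among the correct bits at every step, so its distribution is exactly $P_\mu$. The value of $\rho_0$ was chosen so that
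$$\Pr[e_i=1\mid u_i=0]=\frac{\rho_0/2}{1-\rho_0/2}=\rho.\tag{3}$$

In a full trace, the first bit tried is fatal with probability $(1-\rho_0)/2$. The backtracking target reveals this event, and the tag of that bit is then uniform in $K$. With overwhelming probability, $O(d)$ traces give a spanning set of $K$. Knowing $K$, one solves any problem by avoiding fatal bits. This proves part 4.

### A.4 Hardness

Fix a polynomial-time algorithm, including both training and solving. A chain is *submitted* if it is sent to the validator or given as the final answer. A block is *revealed* if a supplied golden path reads it. No block of the test problem is revealed.

A submitted chain is a *hit* if it reads an unrevealed block with a word at Hamming distance at most $J$ from that block's $z$.

**Experiment 1.** Draw uniformly from $\mathbb F_q^{d+1}$ each tag that was drawn outside $K$. Define the validator directly by the condition $w+z\le e$ in every block read. There are polynomially many tags, and each changes by statistical distance $1/q$. So the success probability changes negligibly.

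Let $\mathcal B$ be the event that some block has $|e|>J$, or that some supplied golden path reads a block of phase $J$. A given block has $|e|>J$ with probability at most $(L\rho_0)^J$. A golden path reaches phase $J$ only if $u\ne0$ in $J-1$ successive blocks, which has probability at most $(L\rho_0)^{J-1}$. Both bounds are $d^{-\Omega(\sqrt{\log d})}$, so $\mathcal B$ has negligible probability.

**Experiment 2.** Replace the validator by one that accepts exactly when the chain reads only revealed blocks and uses either $z$ or $z+u$ in each of them.

We claim that, outside $\mathcal B$, the two validators agree on every chain that is not a hit. A chain accepted by the new validator is accepted by the old one, because $u\le e$.

Conversely, suppose that the old validator accepts a chain that is not a hit. Each word it reads has the form $z+u'$ with $u'\le e$, so $|u'|\le J$. The chain therefore reads only revealed blocks, all of phase less than $J$. Consider one of these blocks.

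- If $Hu'=0$, then $u'=0$ by the choice of $H$.
- Otherwise the chain reads a block in the next phase, and that block is revealed. The golden path reads at most one block per phase, so $Hu'=Hu$. Since $u+u'\le e$ has weight at most $J$, we get $u'=u$.

This proves the claim.

Outside $\mathcal B$, the two experiments thus agree until the first hit. Moreover, a valid answer to the test problem is itself a hit. The success probability in Experiment 1 is therefore at most $\Pr[\mathcal B]$ plus the probability of a hit in Experiment 2.

**Experiment 3.** Make all tags uniform, keeping the rest of Experiment 2.

Running Experiment 2 and detecting hits requires only the tags and the vectors $z,u$. It does not require $k$ or $e$. Given $k$ and all the vectors $z,u$, the tags in Experiment 2 are independent. By (3), the tag $t_{i,1-z_i}$ is an LPN sample when $u_i=0$, and every other tag is uniform.

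A distinguisher can therefore sample $z,u$ itself and put its challenge vectors in these positions. It then runs Experiment 2 on LPN samples, and Experiment 3 on uniform samples. Under LPN($c$), the two hit probabilities differ negligibly.

In Experiment 3, the algorithm's entire view depends on the word $z$ of an unrevealed block only through $Hz$. Given that view, $z$ is uniform on a set of size at least $2^{L-r}$. A submitted chain reads at most $J$ blocks, so it is a hit with probability at most
$$J\,(L+1)^J\,2^{r-L}=2^{-\Omega(\log^2d)}.$$
A union bound over the submitted chains proves part 3. ∎

## Appendix B: Coverage and Search Overhead

**Proof of Proposition 1.** Let $F$ be a one-way function on $d$-bit inputs, and let $s\in\{0,1\}^d$ be uniform and secret. A problem is $x=F(u)$ for uniform $u$. A chain is a pair $(u',w)$ of $d$-bit strings, written one bit at a time. The validator accepts if $w=s$, or if $F(u')=x$ and $w=0^d$. The golden path is $(u,0^d)$.

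The fair coin is $1/2$-correct. Every node of depth at most $d$ is correct. A deeper node is correct if its second part is a prefix of $s$, or if its second part is all zeros and $F(u')=x$. The second condition can be checked directly. An online learner stores the longest prefix of $s$ seen in a positive example that the second condition does not explain. Each mistake lengthens this prefix, so there are at most $d$ mistakes. Conditions 1 and 2 of Corollary 2 therefore hold.

Now remove the clause $w=s$ from the validator. The algorithm's view becomes independent of $s$, so it submits a chain with $w=s$ with negligible probability. The removal thus changes its success probability negligibly. The modified validator and the training data can be simulated efficiently, and any accepted answer to the test problem inverts $F$. So the success probability is negligible. ∎

**Proof of Proposition 2.** Let $T=1$ and $B=\lfloor(W-2)d^c\rfloor$, and let the generator list the steps $1,\dots,B$. The family is indexed by $k$ and by a function $f:\{0,1\}^d\to\{1,\dots,B\}$, both uniformly random.

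A problem consists of a uniform identifier $\iota\in\{0,1\}^d$ and tags $t_1,\dots,t_B$. The only accepted step is $f(\iota)$. Its tag is uniform outside $K$, and the other tags are independent LPN samples.

The pruning rule keeps step $i$ exactly when $t_i\notin K$. An online learner that rejects the span of the known negative tags makes at most $d$ mistakes, so $m=O(d)$. The teacher who searches with this rule always succeeds, with expected cost at most $2+\rho B\le W$.

Consider a solver that makes at most $B/4$ guesses at test time, counting validator calls and its final answer. The experiment can be simulated efficiently by sampling $f$ lazily. Under LPN($c$), replacing all tags by uniform vectors therefore changes the success probability negligibly.

After this replacement the tags are independent of $f$. Except with negligible probability, the test identifier did not occur in training, and then $f(\iota)$ is uniform given the training data and the test problem. The solver succeeds with probability at most $1/4+o(1)$. Since $B=\Omega(Wd^c)$, the proposition follows. ∎
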